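# The Approximation Threshold for Selecting Direct Followers in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader competes for the opinions of a network by linking to at most $K$ agents, its direct followers. Greedy selection secures a fraction $1-1/e$ of the optimal gain, and much higher ratios have been observed numerically. We determine what can be guaranteed in polynomial time. The answer is expressed through the *self-curvature* $\kappa\in[0,1]$, which equals the largest normalized trust level when the network has no cycles. On every directed weighted network, a concave relaxation followed by randomized rounding attains the ratio $(1-e^{-\kappa})/\kappa-\varepsilon$. A reduction from Unique Games shows that this ratio is optimal for every $\kappa$, even on unweighted undirected graphs with equally weighted and equally trusting agents. In particular, the greedy ratio $1-1/e$ is optimal for stubborn agent placement. The hardness proof rests on a dissipation inequality: a selection can outperform random placement only if the limiting opinions jump across the selected agents.

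## I. Introduction

This paper studies the direct follower problem of Mai and Abed [1]. Agents repeatedly average the opinions of their neighbors, and a leader with a fixed opinion chooses a few of them to address directly. We ask how close to the optimal gain an efficient method can come. There are two main results.

- *An algorithm whose guarantee is set by the trust levels.* We define a parameter $\kappa$, computable by one matrix inversion, and approach the ratio
$$\varrho(\kappa):=\frac{1-e^{-\kappa}}{\kappa}=\int_0^1e^{-\kappa u}\,du$$
on arbitrary directed networks (Theorem 2). This ratio exceeds $90\%$ when $\kappa\le0.21$, whatever the network size and the budget.

- *A matching impossibility result.* For every bound on $\kappa$, any larger constant ratio is NP-hard to attain (Theorems 4 and 5). With full trust, it is hard to distinguish a network in which $K$ agents win $99\%$ of the opinion from one in which no $K$ agents win $64\%$.

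The second result is a reduction from Unique Games. The NP-hardness of that problem was conjectured by Khot [13], and a proof is given in the recent preprint [14]. We use it as a cited result (Lemma 7). Without [14], our hardness statements hold under Khot's conjecture.

The ratio $1-1/e$ recurs throughout the literature on this family of problems [1]–[5]. It is derived from submodularity, and it is optimal for general coverage functions [10]. However, the functions that arise here are special in two ways. First, they are generated by a single Markov chain, which forgets its past at every node. Second, with full trust, deciding whether the leader can win the whole network is a minimum cut problem [11]. Set cover therefore cannot be encoded in the usual way, and one could hope that the network structure permits a better ratio. We show that weak trust permits one, and that the Markov structure alone does not.

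Section II states the problem and reviews earlier results. Section III presents the algorithm, and Section IV proves that its ratio is optimal. Section V evaluates the bounds on an example. Two proofs and the cited tools are in the Appendix.

*Notation and terminology:* Vectors indexed by agents are bold. We write $\mathbf 1_{\mathcal K}$ for the indicator vector of a set $\mathcal K$ and $\mathbf e_i$ for a unit vector. We set $[R]=\{1,\dots,R\}$ and $0^0=1$.

Functions $g:\mathbb Z_q^R\to\mathbb R$ carry the norms $\|g\|_p=(\mathbb E|g(x)|^p)^{1/p}$, with $x$ uniform. Their Fourier expansion is $g=\sum_{\nu\in\mathbb Z_q^R}\hat g(\nu)\chi_\nu$, where $\chi_\nu(x)=e^{2\pi\mathrm i\langle\nu,x\rangle/q}$. The *degree* $|\nu|$ is the number of nonzero entries of $\nu$. With $\partial_ig(x)=g(x+e_i)-g(x)$, we put
$$\mathrm{Dir}(g)=\sum_{i\in[R]}\|\partial_ig\|_2^2,\qquad \mathrm{Inf}_i^{\ell}(g)=\sum_{|\nu|\le\ell,\ \nu_i\ne0}|\hat g(\nu)|^2 .$$
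Note that $\sum_i\mathrm{Inf}_i^\ell(g)\le\ell\|g\|_2^2$.

## II. Problem Formulation and Related Work

### A. Opinion Dynamics Model and Assumptions

The agents are $\mathcal V=\{1,\dots,N\}$, and agent $i$ gives weight $w_{ij}\ge0$ to agent $j$. Self-weights do not affect the objective (P) below, so we take $w_{ii}=0$. A competing leader with opinion $Q$ receives trust $\beta_i\in[0,\infty)$ from agent $i$. Our leader has opinion $T$ and chooses a set $\mathcal K$ of direct followers. It receives trust $\alpha_i\in[0,\infty]$ from each $i\in\mathcal K$.

Let $\boldsymbol\alpha_{\mathcal K}$ equal $\boldsymbol\alpha$ on $\mathcal K$ and zero elsewhere, and let $d_i=\beta_i+\sum_jw_{ij}$. Opinions evolve by
$$x_i(t+1)=\frac{[\boldsymbol\alpha_{\mathcal K}]_iT+\beta_iQ+\sum_jw_{ij}x_j(t)}{[\boldsymbol\alpha_{\mathcal K}]_i+d_i}.$$
The *normalized trust* of agent $i$ is $\tau_i=\alpha_i/(\alpha_i+d_i)$. Infinite trust is understood as a limit and gives $\tau_i=1$.

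**Assumption 1.** From every agent, some agent $j$ with $\beta_j>0$ is reachable.

This holds in particular if the network is strongly connected and $\boldsymbol\beta\neq\mathbf 0$. Put $D=\mathrm{diag}(d_i)$, $A=D^{-1}W$ and $L_\beta=D-W$. Under Assumption 1, the spectral radius of $A$ is less than one.

### B. Influence Optimization

For $\mathbf b,\mathbf c\ge\mathbf 0$ and $1\le K\le N$, the unified problem of [1] is
$$\text{(P)}\qquad\min_{|\mathcal K|\le K}\ J(\mathcal K)=\mathbf b^{\mathsf T}\big(L_\beta+\mathrm{diag}(\boldsymbol\alpha_{\mathcal K})\big)^{-1}\mathbf c .$$
As in [1], approximation ratios refer to the *gain*
$$F(\mathcal K)=J(\varnothing)-J(\mathcal K),\qquad F^*=\max_{|\mathcal K|\le K}F(\mathcal K).$$

The competing leader problem (P2) is the case $\mathbf c=\boldsymbol\beta$ and $\mathbf 1^{\mathsf T}\mathbf b=1$. There $J(\varnothing)=1$, and $F$ is the share of the limiting opinion won by $T$. The single leader problem of [1] also satisfies Assumption 1 once a first follower $v$ is fixed: move its trust $\alpha_v$ into $\beta_v$.

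For a walk $\omega=(i_0,\dots,i_k)$ with $k\ge0$, let $n_i(\omega)$ count the occurrences of $i$, and define
$$\mu(\omega)=b_{i_0}A_{i_0i_1}\cdots A_{i_{k-1}i_k}\frac{c_{i_k}}{d_{i_k}},\qquad p_i(\omega)=1-(1-\tau_i)^{n_i(\omega)}.$$
In (P2), $\mu$ is the law of a random walk that starts from $\mathbf b$, moves according to $A$, and exits at $i$ with probability $\beta_i/d_i$.

**Lemma 1** *(Walk expansion).* For $\mathbf m\in\mathbb Z_{\ge0}^N$, let $S=\mathrm{diag}\big((1-\tau_i)^{m_i}\big)$. Then
$$J[\mathbf m]:=\mathbf b^{\mathsf T}(I-SA)^{-1}SD^{-1}\mathbf c=\sum_\omega\mu(\omega)\prod_i\big(1-p_i(\omega)\big)^{m_i},\tag{1}$$
and $J(\mathcal K)=J[\mathbf 1_{\mathcal K}]$.

*Proof.* The Neumann series of $(I-SA)^{-1}$ gives (1). For $\mathbf m=\mathbf 1_{\mathcal K}$ and finite trust levels, $L_\beta+\mathrm{diag}(\boldsymbol\alpha_{\mathcal K})=DS^{-1}(I-SA)$. Infinite trust levels follow by continuity. ∎

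### C. Self-Curvature

Let $r_i=1-1/[(I-A)^{-1}]_{ii}$ be the probability that the walk with transition matrix $A$ returns to $i$. Writing $\bar\tau_i=1-\tau_i$, define
$$\kappa_i=1-\frac{\bar\tau_i(1-r_i)}{1-r_i\bar\tau_i^2}=\tau_i\,\frac{1+r_i\bar\tau_i}{1-r_i\bar\tau_i^2},\qquad\kappa=\max_i\kappa_i .$$
Thus
$$\tau_i\le\kappa_i\le\min\Big\{1,\ \tau_i\frac{1+r_i}{1-r_i}\Big\}.\tag{2}$$
The equality case of Lemma 2 below gives
$$J[\mathbf e_i]-J[2\mathbf e_i]=(1-\kappa_i)\big(J[\mathbf 0]-J[\mathbf e_i]\big).$$
So $\kappa_i$ measures the diminishing return from addressing the same agent twice. The usual curvature $\sigma$ [7] measures the diminishing return from addressing an agent after all the others.

### D. Comparison to Previous Work

*1) Approximation guarantees.* The greedy ratio $1-1/e$ of [6] has been established for stubborn agent placement [2], opinion maximization [3], link addition by a leader [4], and interdiction of Markovian evaders [5]. Mai and Abed [1] obtain $\frac1\sigma\big(1-(1-\frac\sigma K)^K\big)$ for (P), and the general algorithm of [8] gives $1-\sigma/e-\varepsilon$. For large $K$, both bounds tend to $1-1/e$ as $\sigma\to1$. This happens even under weak trust when walks are long.

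Barman, Fawzi and Fermé [9] prove that $\varrho(p)$ is the tight ratio for explicit set systems in which an element covered $j$ times is worth $1-(1-p)^j$. This is the closest earlier result. Its set systems are arbitrary, so its hardness does not transfer to networks. It also has no counterpart of repeated visits to an agent.

*2) Hardness.* NP-hardness is shown in [3]. Gutfraind, Hagberg and Pan [5] ask for the approximability of evader interdiction. The factor $1-1/e$ is known to be optimal with many evaders, each following its own chain, while for one evader [11] proves NP-hardness. APX-hardness is known for the related Markov chain assortment problem [12]. We know of no earlier tight bound for (P) or for stubborn agent placement.

*3) Contributions and borrowed ideas.* The algorithm uses the Poisson relaxation idea of Dughmi, Roughgarden and Yan [15], together with randomized pipage rounding [16], [17]. Its new ingredient is the treatment of cycles. Expanding over walks is also the idea behind [1, Lemma 2], which is credited there to T. Tao.

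The reduction uses the influence decoding of [18] and long codes with a cyclic shift, as in [19], [20]. The logarithmic test function in Lemma 3 is in the tradition of Donsker and Varadhan [21]. The comparison of moments across degree ranges in Lemma 4 is in the spirit of Bourgain [22]. The new steps are to decode the opinion profile rather than the selected set, and to exclude jumps of that profile by mixing many step sizes.

## III. Poisson Convexification Approach

### A. Concavity and Accuracy of the Relaxation

On $\Omega=\{\mathbf y\in[0,1]^N:\mathbf 1^{\mathsf T}\mathbf y=K\}$, define
$$\Phi(\mathbf y)=\sum_\omega\mu(\omega)\Big(1-e^{-\sum_iy_ip_i(\omega)}\Big).$$
On a walk that visits $i$ often, $p_i(\omega)$ is close to one even if $\tau_i$ is small. The next lemma controls such walks on average, whichever other agents have been selected.

**Lemma 2.** Let $i\notin\mathcal S\subseteq\mathcal V$ and $\mu_{\mathcal S}=\mu\prod_{j\in\mathcal S}(1-p_j)$. Then
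$$\sum_\omega\mu_{\mathcal S}\,p_i^2\le\kappa_i\sum_\omega\mu_{\mathcal S}\,p_i,$$
with equality if $\mathcal S=\varnothing$.

*Proof.* Cut a walk at its visits to $i$. A walk with $k\ge1$ visits consists of an initial piece, $k-1$ first-return loops, and a final piece. The weight $\mu_{\mathcal S}$ is multiplicative over these pieces. Hence the walks with $n_i=k$ have total weight $ar^{k-1}$, where $a\ge0$ and $r$ is the total weight of the loops. Discounting visits to $\mathcal S$ only lowers this weight, so $r\le r_i$, with equality if $\mathcal S=\varnothing$.

Summing geometric series gives
$$\sum_\omega\mu_{\mathcal S}\,p_i=\frac{a\tau_i}{(1-r)(1-r\bar\tau_i)},\qquad\sum_\omega\mu_{\mathcal S}\,p_i(1-p_i)=\frac{a\tau_i\bar\tau_i}{(1-r\bar\tau_i)(1-r\bar\tau_i^2)}.$$
The second sum is the first multiplied by $\bar\tau_i(1-r)/(1-r\bar\tau_i^2)$. This factor is nonincreasing in $r$ and equals $1-\kappa_i$ at $r=r_i$. ∎

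**Theorem 1** *(Properties of $\Phi$).*

(i) $\Phi$ is concave. If the $m_j$ are independent Poisson variables with means $y_j$, then
$$g_i:=J[\mathbf m]-J[\mathbf m+\mathbf e_i]\tag{3}$$
satisfies $\mathbb E\,\mathbf g=\nabla\Phi(\mathbf y)$ and $0\le g_i\le F(\{i\})$.

(ii) $\Phi(\mathbf 1_{\mathcal K})\ge\varrho(\kappa)F(\mathcal K)$ for every $\mathcal K$.

(iii) Every $\mathbf y\in\Omega$ can be rounded in at most $N$ steps to a random set $\mathcal K$ with $|\mathcal K|=K$ and $\mathbb EF(\mathcal K)\ge\Phi(\mathbf y)$.

*Proof.* (i) Each summand of $\Phi$ is concave. By (1), $g_i=\sum_\omega\mu\,p_i\prod_j(1-p_j)^{m_j}$. The remaining claims follow from $\mathbb E(1-p_j)^{m_j}=e^{-y_jp_j}$ and $\sum_\omega\mu\,p_i=F(\{i\})$.

(ii) Let $i\notin\mathcal S$. Since $e^{-p}\ge1-p$ and $1-e^{-p}=p\varrho(p)$,
$$\Phi(\mathbf 1_{\mathcal S\cup\{i\}})-\Phi(\mathbf 1_{\mathcal S})\ge\sum_\omega\mu_{\mathcal S}\,p_i\,\varrho(p_i).$$
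The function $\varrho$ is convex and decreasing. By Jensen's inequality with weights $\mu_{\mathcal S}p_i$, and by Lemma 2, the right side is at least
$$\varrho(\kappa_i)\sum_\omega\mu_{\mathcal S}\,p_i=\varrho(\kappa_i)\big(F(\mathcal S\cup\{i\})-F(\mathcal S)\big).$$
Now add the elements of $\mathcal K$ one at a time.

(iii) Let $\Psi(\mathbf y)=\sum_\omega\mu\,\big(1-\prod_i(1-y_ip_i)\big)$. Then $\Psi\ge\Phi$ and $\Psi(\mathbf 1_{\mathcal K})=F(\mathcal K)$. Along any direction $\mathbf e_i-\mathbf e_j$, the function $\Psi$ is quadratic with nonnegative leading coefficient.

While $\mathbf y$ is not integral, it has two fractional entries $i,j$. Move $\mathbf y$ along $\mathbf e_i-\mathbf e_j$ to one of the two endpoints of the feasible segment, with probabilities that preserve its mean. This makes another entry integral and does not decrease $\mathbb E\Psi$. ∎

**Remark 1.** The relaxation of [1] replaces $\alpha_i$ by $y_i\alpha_i$, and it cannot be rounded in this way. Take $N$ isolated agents with $\beta_i=c_i=1$, $b_i=1/N$ and $K=1$. Then $F^*\le1/N$, whereas the relaxed gain at $\mathbf y=\mathbf 1/N$ tends to $1$ as the $\alpha_i$ grow.

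### B. Numerical Method

Let $F_1=\max_iF(\{i\})\le F^*$. We assume $F_1>0$, since otherwise $F\equiv0$. Let $P_\Omega$ be the Euclidean projection onto $\Omega$.

> **Algorithm 1** *(Poisson ascent and rounding)*
>
> 1. Set $\mathbf y^0=(K/N)\mathbf 1$, $h=\varepsilon/(NF_1)$ and $k_*=\lceil2KN/\varepsilon^2\rceil$.
> 2. For $k=0,\dots,k_*-1$, sample $\mathbf g$ at $\mathbf y^k$ by (3) and set $\mathbf y^{k+1}=P_\Omega[\mathbf y^k+h\mathbf g]$.
> 3. Round $\bar{\mathbf y}=k_*^{-1}\sum_{k<k_*}\mathbf y^k$ by Theorem 1(iii) and return the resulting set $\mathcal K$.

**Theorem 2.** Under Assumption 1, Algorithm 1 returns $K$ agents with
$$\mathbb EF(\mathcal K)\ge\big(\varrho(\kappa)-\varepsilon\big)F^*.$$

*Proof.* Since $F$ is nondecreasing, some optimal set has an indicator vector $\mathbf y^*\in\Omega$. Projection is nonexpansive, so Theorem 1(i) gives
$$\mathbb E\|\mathbf y^{k+1}-\mathbf y^*\|^2\le\mathbb E\|\mathbf y^k-\mathbf y^*\|^2-2h\,\mathbb E\big[\Phi(\mathbf y^*)-\Phi(\mathbf y^k)\big]+h^2NF_1^2 .$$
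Sum over $k$, and use concavity and $\|\mathbf y^0-\mathbf y^*\|^2\le2K$. This yields
$$\Phi(\mathbf y^*)-\mathbb E\Phi(\bar{\mathbf y})\le\frac K{hk_*}+\frac{hNF_1^2}2\le\varepsilon F_1 .$$
Parts (ii) and (iii) of Theorem 1 finish the proof. ∎

**Remark 2** *(Complexity).* No walk is simulated. By (1), an iteration needs $N+1$ linear solves, so the operation count is polynomial in $N$ and $1/\varepsilon$ however slowly the dynamics converge. The usual truncation of the Poisson samples and rounding of the iterates give a polynomial-time implementation with an additional loss of $O(\varepsilon)$.

## IV. Dissipation and Hardness of Approximation

We first prove hardness for an auxiliary problem on Markov chains. We then realize that problem on undirected graphs.

### A. Dissipation Results

A *gated chain* consists of:

- a directed multigraph $(\mathcal Z,\mathcal A)$ in which every in-degree and out-degree equals $H$;
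- a set $\mathcal A_g\subseteq\mathcal A$ of arcs, called *gates*;
- a horizon $n$.

Its walk starts at a uniform state and follows $n$ uniformly chosen outgoing arcs $a_1,\dots,a_n$. Each $a_t$ is uniform on $\mathcal A$.

A *policy* is a sequence of functions $f_1,\dots,f_n:\mathcal A\to[0,1]$ that vanish outside $\mathcal A_g$. Its cost and survival probability are
$$C(f)=\sum_t\mathbb Ef_t(a_t),\qquad U(f)=\mathbb E\prod_t\big(1-f_t(a_t)\big).$$
Write $a=(z,z')$ for a uniform arc. The *profile* of $f$ is defined by
$$u_n\equiv1,\qquad u_{t-1}(z)=\mathbb E\big[(1-f_t(a))\,u_t(z')\mid z\big].$$
It takes values in $[0,1]$, satisfies $\mathbb Eu_0=U(f)$, and plays the role of the limiting opinion vector. Put $\Delta u_t=u_t(z')-u_t(z)$.

**Lemma 3** *(Dissipation).* Let $0<\eta\le1/2$. Suppose that at every state, at least a fraction $1-\eta$ of the outgoing arcs are loops that are not gates. Then every policy satisfies
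$$\sum_{t=1}^n\mathbb E(\Delta u_t)^2\le2\tag{4}$$
and
$$\log\big(U(f)+\eta\big)\ge-(1+\eta)C(f)-\frac1\eta\sum_{t=1}^n\Pr\big[a\in\mathcal A_g,\ |\Delta u_t|>\eta^2\big].\tag{5}$$

*Proof.* Fix $t$ and let $\bar u(z)=\mathbb E[u_t(z')\mid z]$, so that $\bar u\ge u_{t-1}$. Since $\Delta u_t$ vanishes on loops, Cauchy–Schwarz gives $\mathbb E[\Delta u_t\mid z]^2\le\eta\,\mathbb E[(\Delta u_t)^2\mid z]$. Both $z$ and $z'$ are uniform, so
$$\mathbb Eu_t^2-\mathbb Eu_{t-1}^2\ge\mathbb Eu_t^2-\mathbb E\bar u^2=\mathbb E\,\mathrm{Var}(\Delta u_t\mid z)\ge\tfrac12\mathbb E(\Delta u_t)^2 .$$
Summing over $t$ proves (4).

Next, use the concavity of the logarithm twice:
$$\mathbb E\log(u_t+\eta)\le\mathbb E\log(\bar u+\eta)\le\mathbb E\log(u_{t-1}+\eta)+\mathbb E\Big[f_t(a)\frac{u_t(z')}{u_{t-1}(z)+\eta}\Big].$$
The loops give $u_{t-1}(z)\ge(1-\eta)u_t(z)\ge u_t(z)-\eta$. Therefore
$$\frac{u_t(z')}{u_{t-1}(z)+\eta}\le1+\frac{|\Delta u_t|}\eta\le1+\eta+\frac1\eta\mathbb 1\{|\Delta u_t|>\eta^2\}.$$
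Sum over $t$. Since $\mathbb E\log(u_n+\eta)\ge0$ and $\mathbb E\log(u_0+\eta)\le\log(U(f)+\eta)$, we obtain (5). ∎

By (5), the survival probability can fall appreciably below $e^{-C(f)}$ only if the profile jumps across gates. The next lemma provides steps across which a function of bounded energy rarely jumps, unless it has an influential coordinate. Its proof is in Appendix B.

**Lemma 4** *(Few jumps).* For every $q\ge2$ and $\theta,\gamma\in(0,1)$, there are positive integers $M,\ell,h_1,\dots,h_M$ and a constant $B$ with the following property. For any $R$, let $\xi^k\in\{0,1\}^R$ have independent entries of mean $1/h_k$, independent of a uniform $x\in\mathbb Z_q^R$. Then every $g:\mathbb Z_q^R\to[0,1]$ satisfies
$$\frac1M\sum_{k=1}^Mh_k\Pr\big[|g(x+\xi^k)-g(x)|>\theta\big]\le\gamma\big(1+\mathrm{Dir}(g)\big)+B\sum_i\mathrm{Inf}_i^\ell(g)^2 .$$

### B. Reduction from Unique Games

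A *regular unique game* has a vertex set $\mathcal U$, a label set $[R]$, and a list of constraints $(v,w,\pi)$, where $v\ne w$ and $\pi$ is a permutation of $[R]$. The list is invariant under $(v,w,\pi)\mapsto(w,v,\pi^{-1})$. Every vertex is the first entry of the same number $h_0$ of constraints.

A labeling $\psi:\mathcal U\to[R]$ satisfies $(v,w,\pi)$ if $\psi(w)=\pi(\psi(v))$. The *value* of the game is the largest fraction of constraints satisfied by a labeling.

**Theorem 3.** For every $\eta\in(0,1/2]$ there is $\zeta>0$ with the following property. For each fixed $R$, a regular unique game can be transformed in polynomial time into a gated chain, whose horizon $n$ depends only on $\eta$ and $R$, such that:

(i) If the value is at least $1-\zeta$, then some $\mathcal A^*\subseteq\mathcal A_g$ with $|\mathcal A^*|=|\mathcal A|/n$ is met by the walk with probability at least $1-2\eta$.

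(ii) If the value is at most $\zeta$, then $U(f)\ge e^{-C(f)}-2\eta$ for every policy $f$.

*Proof. Parameters.* Let $q=\lceil4/\eta^2\rceil$. Apply Lemma 4 with $\theta=\eta^2$ and $\gamma=\eta^2/(9q)$. Then choose an integer $\Lambda$, and after it $\zeta>0$, so that
$$2qB\ell\sqrt{2/\Lambda}\le\eta^2/3,\qquad qB\ell^2\zeta\le\eta^2/3,\qquad\Lambda\zeta\le\eta .\tag{6}$$
None of these choices depends on $R$. Finally, let $n=\lceil(\Lambda+R+q\max_kh_k)/\eta\rceil$.

*Construction.* The state space is $\mathcal Z=\mathcal U\times\mathbb Z_q^R$. Define $\pi x$ by $(\pi x)_{\pi(i)}=x_i$. One step from $(v,x)$ is one of the following moves.

| Move | Probability | Next state |
|---|---|---|
| consistency | $\Lambda/n$ | $(w,\pi x)$, for a uniform constraint $(v,w,\pi)$ at $v$ |
| noise, for each $i\in[R]$ | $1/n$ | $(v,x+e_i)$ |
| gate, for each $k\in[M]$ | $qh_k/(Mn)$ | $(v,x+\xi^k)$ |
| idle | the remainder, at least $1-\eta$ | $(v,x)$ |

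The probability of every elementary outcome is a multiple of $1/H$, where $H=nMh_0\prod_{k=1}^Mh_k^R$. Represent each outcome by the corresponding number of parallel arcs. The gates are the arcs of the gate moves. Each type of move preserves the uniform distribution, so all in-degrees also equal $H$. For fixed $\eta$ and $R$, the chain has polynomial size.

*Proof of (i).* Let $\psi$ satisfy at least a fraction $1-\zeta$ of the constraints. Let $\mathcal A^*$ consist of the gates with $x_{\psi(v)}=0$ and $\xi^k_{\psi(v)}=1$. Their fraction among all arcs is
$$\sum_{k=1}^M\frac{qh_k}{Mn}\cdot\frac1{h_k}\cdot\frac1q=\frac1n .$$

Follow the value $x_{\psi(v)}$ along the walk. A consistency move along a satisfied constraint leaves it unchanged. Call a noise or gate move that increments it a *tick*. Whatever the past, a step is a gate tick with probability $q/n$ and a noise tick with probability $1/n$. The tick types of the steps are therefore independent of each other and of the initial state. The number $X$ of ticks is binomial with mean $q+1$.

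Let $j\in[q]$ be determined by $x_{\psi(v)}+j-1\equiv0\pmod q$ at time zero. Then $j$ is uniform. The walk meets $\mathcal A^*$ at its $j$th tick unless one of three events occurs.

- A violated constraint is used. This has probability at most $\Lambda\zeta\le\eta$.
- There are fewer than $j$ ticks. This has probability $\mathbb E(q-X)_+/q\le\mathbb E|X-\mathbb EX|/(2q)\le\sqrt{q+1}/(2q)$.
- The $j$th tick is a noise tick. This has probability at most $1/(q+1)$.

The last two bounds sum to at most $2/\sqrt q\le\eta$, which proves (i).

*Proof of (ii).* Fix a policy with profile $u$, and put $g_{t,v}=u_t(v,\cdot)$. In the rest of the proof, $\mathbb E$ averages over a uniform $t\in[n]$ and a uniform constraint $(v,w,\pi)$. By regularity, $v$ is uniform. Keeping only the noise moves, or only the consistency moves, in (4) gives
$$\mathbb E\,\mathrm{Dir}(g_{t,v})\le2,\qquad\mathbb E\|g_{t,v}-g_{t,w}\circ\pi\|_2^2\le2/\Lambda .\tag{7}$$

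Let $\iota_{t,v,i}=\mathrm{Inf}_i^\ell(g_{t,v})$, so that $\sum_i\iota_{t,v,i}\le\ell$. For fixed $t$, label the vertices independently, giving $v$ the label $i$ with probability at least $\iota_{t,v,i}/\ell$. No labeling satisfies more than a fraction $\zeta$ of the constraints. Hence
$$\mathbb E\sum_i\iota_{t,v,i}\,\iota_{t,w,\pi(i)}\le\ell^2\zeta .$$
The square root of $\mathrm{Inf}_i^\ell$ is a seminorm bounded by $\|\cdot\|_2$, and our functions have norm at most one. Thus
$$|\iota_{t,v,i}-\iota_{t,w,\pi(i)}|\le2\|g_{t,v}-g_{t,w}\circ\pi\|_2 .$$
Multiply by $\iota_{t,v,i}$, sum over $i$, and use (7). This gives
$$\mathbb E\sum_i\iota_{t,v,i}^2\le\ell^2\zeta+2\ell\sqrt{2/\Lambda}.\tag{8}$$

The sum of probabilities in (5) equals $q$ times the average of the left side of Lemma 4 over the functions $g_{t,v}$. By (6)–(8), it is at most
$$3q\gamma+qB\big(\ell^2\zeta+2\ell\sqrt{2/\Lambda}\big)\le\eta^2 .$$
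With $C=C(f)$, inequality (5) now gives
$$U(f)+\eta\ge e^{-C}e^{-\eta(C+1)}\ge e^{-C}-\eta(C+1)e^{-C}\ge e^{-C}-\eta .\qquad∎$$

### C. Undirected Networks and Ratio Bounds

Call an instance of (P2) *$\tau$-uniform* if $W$ is the adjacency matrix of a connected simple undirected graph, $\mathbf b=\mathbf 1/N$, and $\tau_i=\tau$ for all $i$. In such an instance every agent can be selected. The next lemma is proved in Appendix C.

**Lemma 5** *(Realization).* Fix $n$ and $\delta>0$. From a gated chain of horizon $n$ and a rational $\tau\in(0,1]$, one can construct in polynomial time a $\tau$-uniform instance with budget $K$ such that:

(i) $r_i\le\delta$ for all $i$.

(ii) If $\mathcal A^*\subseteq\mathcal A_g$ has size $|\mathcal A|/n$ and is met with probability $p$, then $F^*\ge\tau p-\delta$.

(iii) For every set $\mathcal K$ of size $\lambda K$, some policy $f$ satisfies $C(f)\le\lambda\tau$ and $J(\mathcal K)\ge U(f)-(1+\lambda)\delta$.

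**Theorem 4.** Fix a rational $\tau\in(0,1]$ and $\varepsilon\in(0,1)$. For $\tau$-uniform instances with $\max_ir_i\le\varepsilon$, it is NP-hard to distinguish between the following cases.

(Yes) $F^*\ge\tau-\varepsilon$.

(No) $F(\mathcal K)\le1-e^{-\tau|\mathcal K|/K}+\varepsilon$ for every $\mathcal K\subseteq\mathcal V$.

*Proof.* Let $\eta=\varepsilon/4$, $\lambda_0=\tau^{-1}\log(1/\varepsilon)$ and $\delta=\varepsilon/(2+2\lambda_0)$. Take $\zeta$ from Theorem 3 and then $R$ from Lemma 7. Apply Theorem 3 followed by Lemma 5.

If the game has value at least $1-\zeta$, then $F^*\ge\tau(1-2\eta)-\delta\ge\tau-\varepsilon$.

Suppose the value is at most $\zeta$, and let $|\mathcal K|=\lambda K$. For $\lambda\le\lambda_0$,
$$J(\mathcal K)\ge e^{-\lambda\tau}-2\eta-(1+\lambda)\delta\ge e^{-\lambda\tau}-\varepsilon .$$
For $\lambda>\lambda_0$, the bound $J(\mathcal K)\ge e^{-\lambda\tau}-\varepsilon$ holds because its right side is negative. Finally, $F=1-J$. ∎

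**Theorem 5** *(Approximation threshold).* Fix $\kappa_0\in(0,1]$ and $\varepsilon>0$. On instances of (P) with $\kappa\le\kappa_0$, the expected ratio $\varrho(\kappa_0)-\varepsilon$ is attainable in randomized polynomial time. Attaining the ratio $\varrho(\kappa_0)+\varepsilon$ is NP-hard, even on uniform instances. No randomized polynomial-time algorithm attains it in expectation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof.* The first claim is Theorem 2, since $\varrho$ is decreasing.

For the second, choose a rational $\tau\in(0,\kappa_0)$ with $\varrho(\tau)<\varrho(\kappa_0)+\varepsilon/2$. Apply Theorem 4 with an error $\varepsilon'<\tau$ so small that
$$\tau\frac{1+\varepsilon'}{1-\varepsilon'}\le\kappa_0,\qquad\frac{1-e^{-\tau}+\varepsilon'}{\tau-\varepsilon'}<\varrho(\kappa_0)+\frac\varepsilon2 .$$
By (2), these instances have $\kappa\le\kappa_0$. Since $F$ can be evaluated exactly, a solution with ratio at least $\varrho(\kappa_0)+\varepsilon/2$ distinguishes the two cases. An algorithm with expected ratio $\varrho(\kappa_0)+\varepsilon$ finds such a solution with probability at least $\varepsilon/2$, and it can be repeated. ∎

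**Corollary 6.**

(i) For every $\varepsilon>0$, the ratio $1-1/e+\varepsilon$ is NP-hard to attain in each of the following problems:

- stubborn agent placement [2] on unweighted undirected graphs;
- opinion maximization [3] on weighted acyclic digraphs;
- node interdiction of a single Markovian evader [5].

The greedy ratio is therefore optimal in all three.

(ii) The minimum of $J$ in (P2) is NP-hard to approximate within any constant factor, even if the budget may be exceeded by any constant factor.

*Proof.* Take $\tau=1$ in Theorem 4. The walk with law $\mu$ is a single evader whose target is the exit, and $F$ is its capture probability. The other two models need only the small changes to Lemma 5 given at the end of Appendix C.

For (ii), the minimum is at most $\varepsilon$ in the Yes case. In the No case, every set of at most $\lambda K$ agents has $J\ge e^{-\lambda}-\varepsilon$. For fixed $\lambda$, the quotient is unbounded as $\varepsilon\to0$. ∎

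**Remark 3** *(Scope).* The hard graphs have large and unequal degrees, and the competitor addresses only some of the agents. Theorem 5 does not exclude better ratios on graphs of bounded degree, or on undirected graphs with $\boldsymbol\beta=\mathbf 1$ and uniform $\mathbf b$.

## V. Numerical Example

Consider an instance of (P2) with $50$ layers and a common normalized trust $\tau$. Agents listen only to the next layer, with arbitrary weights, and the last layer listens to $Q$. The vector $\mathbf b$ is supported on the first layer, and every agent is visited with positive probability.

Every walk meets exactly $50$ agents, once each. Hence $\kappa=\tau$ and $\sigma=1-(1-\tau)^{49}$. The table evaluates the resulting guarantees from their formulas, omitting $\varepsilon$.

| $\tau$ | 0.05 | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|---|
| curvature bound $1-\sigma/e$ of [8] | 0.662 | 0.634 | 0.632 | 0.632 | 0.632 |
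| Theorem 2 | 0.975 | 0.952 | 0.885 | 0.787 | 0.632 |
| Theorem 2, any network with all $r_i\le1/4$ | 0.961 | 0.927 | 0.846 | 0.752 | 0.632 |

The last row shows that a moderate amount of feedback costs little. Neither parameter dominates the other in general. For example, isolated agents have $\sigma=0$ and $\kappa=\tau$.

## Appendix

### A. Known Results

**Lemma 6** *(Hypercontractivity; see [25, Ch. 10]).* For every $q\ge2$ there is $c_q\ge1$ such that, for all $R$ and $\ell$, every $G:\mathbb Z_q^R\to\mathbb R$ of degree at most $\ell$ satisfies $\|G\|_8\le c_q^\ell\|G\|_2$.

**Lemma 7** *(Unique Games; conjectured in [13], proved in [14]).* For every $\zeta\in(0,1/2)$ there is $R$ such that it is NP-hard to distinguish regular unique games on $[R]$ of value at least $1-\zeta$ from those of value at most $\zeta$.

The standard equivalent form of this statement has a biregular bipartite constraint graph; see [23] and [24, Sec. 2.4]. To obtain our form, replace each vertex by as many copies as there are vertices on the opposite side. Impose each constraint on all pairs of copies, and include the reversed constraints. The resulting game is regular. Its value is unchanged, as one sees by choosing a random copy of each vertex.

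### B. Proof of Lemma 4

For $\nu\in\mathbb Z_q^R$, let $z_i=\chi_\nu(e_i)-1$, so that $\partial_i\chi_\nu=z_i\chi_\nu$. We have $z_i=0$ if $\nu_i=0$, and $4/q\le|z_i|\le2$ otherwise. Hence
$$\sum_\nu|\nu|\,|\hat g(\nu)|^2\le\frac{q^2}{16}\,\mathrm{Dir}(g).\tag{9}$$

Fix positive integers $l$ and $h$. Let $\xi\in\{0,1\}^R$ have independent entries of mean $1/h$. Let $G$ be the part of $g$ of degree at most $l$. It is real-valued, and $\|G\|_2\le1$.

*Low degrees.* Define $P\phi(x)=\mathbb E_\xi\phi(x+\xi)$. The operator $P$ multiplies $\chi_\nu$ by $\prod_i(1+z_i/h)$. Expanding the product shows that, on functions of degree at most $4l$,
$$P=I+\frac1h\sum_i\partial_i+E,\qquad\|E\|_{2\to2}\le\frac{3^{4l}}{h^2}.$$
Insert this decomposition into
$$\mathbb E\big(G(x+\xi)-G(x)\big)^4=\sum_{j=0}^4\binom4j(-1)^j\,\mathbb E\big[G^j\,P(G^{4-j})\big].$$
The three parts contribute as follows.

- The identity contributes zero.
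- Each $\partial_i$ contributes $\|\partial_iG\|_4^4/h$. Since $\|\partial_iG\|_2^2\le4\,\mathrm{Inf}_i^l(g)$, Lemma 6 bounds this by $16c_q^{4l}\,\mathrm{Inf}_i^l(g)^2/h$.
- The remainder $E$ contributes at most $16(3c_q)^{4l}/h^2$, because $\|G^j\|_2\|G^{4-j}\|_2\le\|G\|_8^4\le c_q^{4l}$.

With $\Theta_l=16(3c_q)^{4l}$, we conclude that
$$h\,\mathbb E\big(G(x+\xi)-G(x)\big)^4\le\Theta_l\Big(\sum_i\mathrm{Inf}_i^l(g)^2+\frac1h\Big).\tag{10}$$

*High degrees.* Let $G'=g-G$. We have $\chi_\nu(\xi)=1$ unless $\xi$ meets the support of $\nu$, which happens with probability at most $\min\{1,|\nu|/h\}$. By Parseval's identity,
$$h\,\mathbb E\big(G'(x+\xi)-G'(x)\big)^2\le4\sum_{|\nu|>l}|\hat g(\nu)|^2\min\{h,|\nu|\}.\tag{11}$$

If $g$ changes by more than $\theta$, then $G$ or $G'$ changes by more than $\theta/2$. Markov's inequality with (10) and (11) therefore gives
$$h\Pr\big[|g(x+\xi)-g(x)|>\theta\big]\le\frac{16\Theta_l}{\theta^4}\Big(\sum_i\mathrm{Inf}_i^l(g)^2+\frac1h\Big)+\frac{16}{\theta^2}\sum_{|\nu|>l}|\hat g(\nu)|^2\min\{h,|\nu|\}.\tag{12}$$

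*Choice of scales.* Set
$$M=\Big\lceil\frac{2q^2}{\gamma\theta^2}\Big\rceil,\qquad l_1=1,\qquad h_k=\Big\lceil\frac{16\Theta_{l_k}}{\gamma\theta^4}\Big\rceil,\qquad l_{k+1}=l_k+h_k .$$
Let $\ell=l_M$ and $B=16\Theta_\ell/\theta^4$. Average (12) over the pairs $(l,h)=(l_k,h_k)$ with $k\in[M]$. The first term on the right averages to at most $B\sum_i\mathrm{Inf}_i^\ell(g)^2+\gamma$.

For the second term, fix $\nu$ with $|\nu|>1$, and let $k\le M$ be the largest index with $l_k<|\nu|$. Then
$$\sum_{j\le k}\min\{h_j,|\nu|\}\le\sum_{j<k}h_j+|\nu|\le l_k+|\nu|\le2|\nu| .$$
By (9), the second term averages to at most
$$\frac{32}{M\theta^2}\cdot\frac{q^2}{16}\,\mathrm{Dir}(g)\le\gamma\,\mathrm{Dir}(g).\qquad∎$$

### C. Proof of Lemma 5

Choose an integer $\Gamma\ge\max\{2,(2n+5)/\delta\}$, and set
$$s=\Gamma^{2n+2},\qquad S_t=\Gamma^{2t+1}Hs,\qquad K=|\mathcal A|s=|\mathcal Z|Hs .$$
For $0\le t\le n$ and $z\in\mathcal Z$, create a set $\mathcal B_{t,z}$ of $S_t$ *state agents*. For $1\le t\le n$ and each gate $a$, create a set $\mathcal C_{t,a}$ of $s$ *gate agents*. Add edges as follows.

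1. Attach $Hs/\Gamma$ new leaves to each agent of each $\mathcal B_{0,z}$.
2. For each gate $a=(z,z')$, join $\mathcal B_{t-1,z}$ completely to $\mathcal C_{t,a}$. Join $\mathcal C_{t,a}$ to $\mathcal B_{t,z'}$ by a biregular graph with respective degrees $\Gamma S_{t-1}$ and $s/\Gamma$.
3. If exactly $j\ge1$ arcs from $z$ to $z'$ are not gates, join $\mathcal B_{t-1,z}$ to $\mathcal B_{t,z'}$ by a biregular graph with respective degrees $js$ and $js/\Gamma^2$.
4. Join the agents of the last layer $\bigcup_z\mathcal B_{n,z}$ by a path.

In steps 2 and 3, the edge counts of the two sides agree, and the left degree is at most the size of the right side. Assigning neighbors in cyclic order therefore gives simple biregular graphs. The whole graph is connected, and it has polynomial size for fixed $n$ and $\Gamma$.

Put $\beta_i=\Gamma\deg(i)$ on the last layer and $\beta_i=0$ elsewhere. Choose each $\alpha_i$ so that $\tau_i=\tau$.

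*The walk almost always moves forward.* Call a step *forward* if it follows an edge from steps 1–3 toward the last layer, or if it exits from that layer. A state agent outside the last layer has $Hs$ forward edges and at most $Hs/\Gamma$ others. A gate agent has $\Gamma S_{t-1}$ forward edges and $S_{t-1}$ others. Together with the choice of $\boldsymbol\beta$, this shows that each step fails to be forward with probability at most $1/\Gamma$.

At most $2n+2$ forward steps lead from any agent to the exit. A return requires a step that is not forward. Hence $r_i\le(2n+2)/\Gamma$, which proves (i).

There are $|\mathcal Z|H^2s^2$ leaves. There are at most $2|\mathcal Z|Hs^2/\Gamma$ state agents, and at most $n|\mathcal Z|Hs\le|\mathcal Z|Hs^2/\Gamma$ gate agents. A uniform agent is thus a leaf except with probability at most $3/\Gamma$.

Define the *forward walk* to start at a uniform leaf and take uniform forward steps until it exits. By the preceding estimates, its law is within total variation distance $(2n+5)/\Gamma\le\delta$ of $\mu$. By Lemma 1, replacing $\mu$ by this law changes every $J(\mathcal K)$ by at most $\delta$.

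*The forward walk simulates the chain.* At an agent of $\mathcal B_{t-1,z}$, each arc leaving $z$ accounts for $s$ forward edges. The forward walk therefore projects to the walk of the gated chain. Given this projection, the gate agents visited are independent and uniform in their sets, because step 2 uses complete bipartite graphs.

By biregularity and induction on $t$, the state agent visited in layer $t$ is uniform among all $|\mathcal Z|S_t$ such agents. Any given state agent or leaf is thus visited with probability at most $1/(|\mathcal Z|S_0)=1/(\Gamma K)$.

For (ii), select all sets $\mathcal C_{t,a}$ with $a\in\mathcal A^*$. They contain $n|\mathcal A^*|s=K$ agents, and the forward walk meets them with probability $p$. Hence $F^*\ge\tau p-\delta$.

For (iii), put $f_t(a)=\tau|\mathcal K\cap\mathcal C_{t,a}|/s$ on the gates. Then $C(f)\le\tau|\mathcal K|/(|\mathcal A|s)=\lambda\tau$. Under the forward walk, the gate agents of $\mathcal K$ alone give survival probability exactly $U(f)$. The other agents of $\mathcal K$ are met with probability at most $\lambda/\Gamma\le\lambda\delta$. Hence $J(\mathcal K)\ge U(f)-(1+\lambda)\delta$. ∎

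*Variants for Corollary 6.* For the model of [2], make the last layer the competitor's set of stubborn agents, so that the walk stops on arrival there.

For the model of [3], omit step 4 and orient all edges forward with weight $\Gamma$. Give every agent the internal opinion $Q$ with weight one, that is, $\boldsymbol\beta=\mathbf 1$.

In both variants, each step again deviates from the forward walk with probability at most $1/\Gamma$. The proofs of (ii) and (iii) are therefore unchanged. With $Q=0$ and $T=1$, the objectives of [2] and [3] are proportional to $F$.

## References

[1] V. S. Mai and E. H. Abed, "Optimizing leader influence in networks through selection of direct followers," arXiv:1806.07070, 2018.

[2] E. Yildiz, A. Ozdaglar, D. Acemoglu, A. Saberi, and A. Scaglione, "Binary opinion dynamics with stubborn agents," *ACM Trans. Econ. Comput.*, 2013.

[3] A. Gionis, E. Terzi, and P. Tsaparas, "Opinion maximization in social networks," *Proc. SDM*, 2013.

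[4] X. Zhou and Z. Zhang, "Maximizing influence of leaders in social networks," arXiv:2106.06128, 2021.

[5] A. Gutfraind, A. Hagberg, and F. Pan, "Optimal interdiction of unreactive Markovian evaders," arXiv:0903.0173, 2009.

[6] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions I," *Math. Program.*, 1978.

[7] M. Conforti and G. Cornuéjols, "Submodular set functions, matroids and the greedy algorithm," *Discrete Appl. Math.*, 1984.

[8] M. Sviridenko, J. Vondrák, and J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," *Math. Oper. Res.*, 2017.

[9] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," arXiv:2010.00970, 2020.

[10] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[11] M. P. Johnson and A. Gutfraind, "Evader interdiction and collateral damage," arXiv:1108.0894, 2011.

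[12] A. Désir, V. Goyal, D. Segev, and C. Ye, "Constrained assortment optimization under the Markov chain-based choice model," *Manage. Sci.*, 2020.

[13] S. Khot, "On the power of unique 2-prover 1-round games," *Proc. STOC*, 2002.

[14] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, Sept. 2026.

[15] S. Dughmi, T. Roughgarden, and Q. Yan, "From convex optimization to randomized mechanisms: toward optimal combinatorial auctions," *Proc. STOC*, 2011.

[16] A. Ageev and M. Sviridenko, "Pipage rounding: a new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, 2004.

[17] A. Srinivasan, "Distributions on level-sets with applications to approximation algorithms," *Proc. FOCS*, 2001.

[18] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?," *SIAM J. Comput.*, 2007.

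[19] O. Svensson, "Hardness of vertex deletion and project scheduling," *Theory Comput.*, 2013.

[20] V. Guruswami and E. Lee, "Simple proof of hardness of feedback vertex set," *Theory Comput.*, 2016.

[21] M. D. Donsker and S. R. S. Varadhan, "On a variational formula for the principal eigenvalue for operators with maximum principle," *Proc. Natl. Acad. Sci. USA*, 1975.

[22] J. Bourgain, "On the distribution of the Fourier spectrum of Boolean functions," *Israel J. Math.*, 2002.

[23] S. Khot and O. Regev, "Vertex cover might be hard to approximate to within 2−ε," *J. Comput. Syst. Sci.*, 2008.

[24] V. Viswanathan, "Improved hardness results for Nash social welfare, budgeted allocation and GAP via the Unique Games Conjecture," arXiv:2605.27098, 2026.

[25] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.
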